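# The Complexity of Local and Quasi-global Minimization of Non-convex Tikhonov Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Bredies, Lorenz and Reiterer showed that iterative thresholding reaches so-called quasi-global minimizers when its step-sizes increase to the critical constant $1/L$. We ask how much of this any algorithm can achieve in polynomial time. For least squares with an $\ell^p$ penalty, fixed rational $p\in\,]0,1[$ and an arbitrary rational matrix, we compute a strict local minimizer whose value exceeds that of a given initial point by at most $\varepsilon$. The time is polynomial in the input length and $\log(1/\varepsilon)$. For $\theta<1$, the fixed point conditions for the step-size $\theta/L$ can be imposed as well, at a cost that is also polynomial in $1/(1-\theta)$ and the normalized initial value. Three lower bounds delimit these results. At $\theta=1$ the problem is PLS-complete, even for bounded data and matrices exponentially close to the identity. For rational $\theta>1$, deciding whether a fixed point exists is NP-hard. Finally, for an explicit penalty admitted by the convergence theory, descent to any stationary point is already CLS-hard.

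**Keywords** Non-convex optimization · iterative thresholding · quasi-global minimizers · polynomial local search · lower bounds

**Mathematics Subject Classification** 65K10 · 90C26 · 68Q17

## 1 Introduction

This article is concerned with the cost of the optimality conditions that iterative thresholding produces for functionals of the form
$$T(u):=S(u)+\alpha\sum_k\phi(|u_k|),\qquad S(u):=\tfrac12\|Ku-f\|^2, \tag{1}$$
with a non-convex penalty such as $\phi(x)=x^p$, $0<p<1$.

Bredies, Lorenz and Reiterer [1] analyzed this method for a class of penalties with strictly convex derivative. The iteration decreases $T$, and its fixed point conditions become stronger as the step-size grows. At the critical constant $1/L$, where $L=\|K\|^2$, they still hold at every global minimizer. Points satisfying them are called *quasi-global minimizers*, and a main result of [1] is that suitable step-sizes increasing to $1/L$ yield subsequential convergence to such a point. Convergence of the whole sequence and asymptotic rates are studied in [2–4]. These results do not say whether the limits can be found efficiently, by thresholding or by any other method.

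For $\ell^p$ penalties, global minimization is strongly NP-hard [5]. The origin is always a local minimizer, so local minimization is meaningful only together with descent from a given point. For the equality-constrained problem, local minimizers are basic solutions and can be found in polynomial time [6]. For (1), interior point methods give approximate first- and second-order stationary points in a number of steps polynomial in $1/\varepsilon$ [7]. The closest earlier algorithm is that of Ge, He and He [8]. It chooses its steps according to local convexity, concavity and sparsity, and reaches an $\varepsilon$-KKT point in $O(\log(1/\varepsilon))$ iterations. To our knowledge, these bounds depend on the magnitude of the data rather than on its number of digits. They also concern small residuals, which do not by themselves imply proximity to a minimizer.

Lower bounds for problems that always have a solution are expressed through the class PLS of local search problems [9] and its subclass CLS. Neither is believed to be solvable in polynomial time. Optimizing a binary quadratic function with respect to single flips is PLS-complete [10], and finding a KKT point of a quadratic function on a cube is CLS-complete [11]. Further hardness results concern local minimizers on polytopes [12] and constrained second-order stationary points [13]. The result of [10] does not transfer directly to thresholding. At the critical step-size the coordinates interact through the positive semidefinite matrix $I-K^*K/L$, and every coordinate that interacts with another therefore resists change.

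We first prove that, for fixed rational $p$, descent to a strict local minimizer takes polynomial time for every matrix. The reason is that the second derivative of $x^p$ is concave. The fixed point conditions for the step-size $\theta/L$, $\theta<1$, can be added at a cost polynomial in $1/(1-\theta)$ and the normalized initial value.

We then show that neither the step-size nor the class of penalties can be pushed to the generality of [1], unless the respective complexity class is solvable in polynomial time. Finding a quasi-global minimizer is PLS-hard for every penalty of [1] with efficiently computable thresholds, and PLS-complete for $\ell^p$ with rational $p$. This holds arbitrarily close to $K=I$, where one critical step finds a global minimizer. For one explicit penalty of [1], descent to a fixed point is CLS-hard at every step-size up to $1/L$. In both constructions the initial value grows only linearly with the dimension.

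Section 2 defines the search problems. Section 3 contains the algorithms for $\ell^p$ penalties. Section 4 treats step-sizes at and above the critical constant, and Section 5 presents the hard penalty. Section 6 concludes. The combinatorial part of the PLS reduction is given in the Appendix.

## 2 The Search Problems

We consider (1) on $\mathbb R^N$ with rational $K$, $f$ and $\alpha>0$. Unmarked norms are Euclidean or spectral, $\|\cdot\|_\infty$ is the maximum norm or its operator norm, and $\mathbf 1$ is the vector of ones. The following is [1, Assumption 3.1].

**Assumption 2.1 (Admissible penalties)** The function $\phi:[0,\infty[\,\to[0,\infty[$ is continuous, non-decreasing and unbounded, with $\phi(0)=0$. On $]0,\infty[$ it has a strictly convex derivative, with $\phi'(x)\to\infty$ as $x\to0$ and $\phi'(x)/x\to0$ as $x\to\infty$. Moreover, $x\phi''(x)$ is locally integrable on $[0,\infty[$, and on each bounded interval $\phi$ dominates a positive multiple of $x^2$.

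For $s>0$ let $P_s(z):=\operatorname{argmin}_y\frac12(y-z)^2+s\alpha\phi(|y|)$. By [1, Lemma 3.3 and Remark 3.1], this map is odd, and there are $\lambda_s,\tau_s>0$ with
$$P_s(z)=\begin{cases}\{0\},&0\le z<\tau_s,\\ \{0,\lambda_s\},&z=\tau_s,\\ \{\rho_s^{-1}(z)\},&z>\tau_s.\end{cases}$$
Here $\rho_s(y):=y+s\alpha\phi'(y)$ is convex on $[\lambda_s,\infty[$, satisfies $\rho_s(\lambda_s)=\tau_s$, and has positive right derivative at $\lambda_s$. Consequently,
$$|y|\le|z|\ \text{ for }y\in P_s(z),\qquad 0\le\rho_s^{-1}(z)-\lambda_s\le C_s(z-\tau_s)\ \text{ for }z\ge\tau_s. \tag{2}$$

**Definition 2.1 (Stationary points and fixed points)** A point $u$ is *stationary* if $S'(u)_k=-\alpha\operatorname{sign}(u_k)\phi'(|u_k|)$ whenever $u_k\ne0$. It is an *$s$-fixed point* if $u_k\in P_s(u_k-sS'(u)_k)$ for all $k$. Equivalently, it is stationary and
$$|u_k|\ge\lambda_s\ \text{ if }u_k\ne0,\qquad |S'(u)_k|\le\tau_s/s\ \text{ if }u_k=0. \tag{3}$$
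The $1/L$-fixed points are the *quasi-global minimizers*.

Global minimizers exist and are $s$-fixed points for all $s\le1/L$ [1, Propositions 2.2 and 4.1].

Running times refer to the Turing model. To *compute* a point $u^*$ to accuracy $\varepsilon\in\,]0,1[$ means to output a rational $u$ with the same signs and zeros as $u^*$ and with $\|u-u^*\|\le\varepsilon$. The number $\varepsilon$ is part of the input and is written in binary.

The standard complete problem for PLS is LocalOpt: given Boolean circuits $\sigma:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\mathbb N$, find $x$ with $V(\sigma(x))\le V(x)$. We call a search problem *PLS-hard* if LocalOpt reduces to it in polynomial time. We call it *PLS-complete* if there is also a reduction in the other direction.

## 3 Polynomial Time for $\ell^p$ Penalties

In this section $\phi(x)=x^p$ with fixed rational $p\in\,]0,1[$.

### 3.1 Descent Within One Orthant

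After fixing a support and changing signs, $T$ takes the form
$$F(u)=q(u)+\alpha\sum_{k=1}^n u_k^p,\qquad u\in[0,\infty[^n,$$
with a non-negative convex quadratic function $q$. Since $-x^{p-2}$ is concave, we have for every $d\in\mathbb R^n$:
$$v\mapsto\langle F''(v)d,d\rangle\quad\text{is concave on the open orthant.} \tag{4}$$

**Lemma 3.1 (Two ways to reach the boundary)** *Let $u\in[a,R]^n$ with $a>0$.*

*(a) If $\sigma\ge0$, $d\ne0$ and $\langle F''(u)d,d\rangle\le\sigma\|d\|^2$, then one of the rays $u\pm td$ leaves the open orthant at a point $v$ with*
$$F(v)\le F(u)+D\|F'(u)\|+\tfrac12\sigma D^2,\qquad D:=nR^2/a.$$

*(b) If $F''(u)\succeq0$, $w>0$ and $F(w)<F(u)-\|F'(u)\|\,\|w-u\|$, then the ray from $u$ through $w$ leaves the open orthant at a point $v$ with $F(v)\le F(w)$.*

*Proof* (a) Let $\|d\|=1$ and $g(t):=F(u+td)$. Choose the sign of $d$ so that $g'''(0)\le0$, that is, $\sum_ku_k^{p-3}d_k^3\le0$. Some $|d_k|$ is at least $n^{-1/2}$. Comparing the positive and negative terms of the sum shows that some $d_j$ is at most $-a/(nR)$. The ray therefore leaves the orthant at a time $t\le D$. Until then, (4) gives $g''(t)\le g''(0)+tg'''(0)\le\sigma$, and we integrate twice.

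(b) Let $g(t):=F(u+t(w-u))$. By the mean value theorem, $g'(t_0)<-|g'(0)|$ for some $t_0\in\,]0,1[$. Hence $g''(t_1)<0$ for some $t_1\in\,]0,t_0[$. As $g''$ is concave and $g''(0)\ge0$, it stays negative after $t_1$. Thus $g'\le g'(t_0)<0$ after $t_0$. Since $F\ge0$, the ray must leave the orthant, and it does so at a value below $g(1)$. □

We also use an elementary fact. Suppose that $F''\succeq mI$, $m>0$, on the closed ball of radius $\varrho$ around $u$. Then
$$\|F'(u)\|<m\varrho/2\quad\Longrightarrow\quad\text{the minimizer of $F$ on this ball is interior.} \tag{5}$$

**Proposition 3.1 (A minimizer or a smaller support)** *Given rational $w>0$ and $\delta\in\,]0,1[$, one can find in polynomial time either*

*(i) a rational boundary point $v$ of the orthant with $F(v)\le F(w)+\delta$, or*

*(ii) a rational $u>0$ within distance $\delta$ of a point $u^*>0$ with $F'(u^*)=0$, $F''(u^*)\succ0$ and $F(u^*)\le F(w)+\delta$.*

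*Proof* We work with $F_\mu:=F+\frac\mu2\|\cdot-w\|^2$. This function has the same form as $F$ and satisfies $F_\mu\ge F$ and $F_\mu(w)=F(w)$.

*Step 1: constants.* Let $w_0:=\min_kw_k$. Choose $\bar\mu\ge2$ so that $\|F'(w)\|<\bar\mu w_0/8$ and $F_{\bar\mu}''\succeq\frac{\bar\mu}2I$ on the ball of radius $w_0/2$ around $w$. By (5), $F_{\bar\mu}$ has a critical point with Hessian at least $I$.

Let $0\le\mu\le\bar\mu$, and let $u>0$ be a critical point of $F_\mu$ with positive semidefinite Hessian. The diagonal of the Hessian (as in [14]) and the identity $\langle F_\mu'(u),u\rangle=0$ give
$$\alpha p(1-p)u_k^{p-2}\le\|K\|^2+\bar\mu,\qquad \alpha p\sum_ku_k^p\le\tfrac14\big(\|f\|^2+\bar\mu\|w\|^2\big).$$
We can thus choose $0<a\le1\le R$ so that $w$ and all these points lie in $[2a,R-a]^n$. Let $\Lambda\ge nR^2/a$ bound the first three derivatives of all these $F_\mu$ on $[a/2,R+a]^n$. Put
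$$\sigma:=\frac{\delta}{12\Lambda^2},\qquad\varrho:=\frac{\sigma}{6\Lambda},\qquad\eta:=\frac{\sigma^2}{100\Lambda},\qquad r:=\frac{\sigma\eta^2}{24\Lambda^3}.$$
All constants can be taken rational and of polynomial bit length. Over a distance $\varrho$, the Hessians change by at most $\sigma/6$.

*Step 2: a search for fixed $\mu$.* Call $u\in[a,R]^n$ a *certificate for $\mu$* if $F_\mu''(u)\succeq\frac\sigma3I$ and $\|F_\mu'(u)\|\le\eta$. We describe a search that returns a certificate whenever $F_\mu$ has a critical point $\hat u$ with $F_\mu''(\hat u)\succeq\sigma I$.

Let $\mathcal B\subset[a,R]^n$ be the ball of radius $r$ around $\hat u$. A rational query point $u\notin[a,R]^n$ is separated from $\mathcal B$ by a face of the box. For $u\in[a,R]^n$, compute a symmetric rational matrix $\tilde H$ within $\sigma/12$ of $F_\mu''(u)$. Test $\tilde H\succeq\frac\sigma2I$ by symmetric Gaussian elimination.

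If the test fails, it provides a rational $d\neq0$ such that $h(v):=\langle F_\mu''(v)d,d\rangle/\|d\|^2$ satisfies $h(u)<7\sigma/12$. On $\mathcal B$ we have $h\ge5\sigma/6$. By (4),
$$\langle h'(u),v-u\rangle\ge\sigma/4\qquad\text{for all }v\in\mathcal B.$$

If the test succeeds, then $F_\mu''(u)\succeq\frac\sigma3I$. By (4), the same bound holds on the segment from $u$ to $\hat u$. An approximate evaluation confirms either $\|F_\mu'(u)\|\le\eta$, in which case we return $u$, or $\|F_\mu'(u)\|\ge\eta/2$. In the latter case $\|u-\hat u\|\ge\eta/(2\Lambda)$, and so
$$\langle F_\mu'(u),u-v\rangle\ge\frac\sigma3\|u-\hat u\|^2-\Lambda r\ge\frac{\sigma\eta^2}{24\Lambda^2}\qquad\text{for all }v\in\mathcal B.$$

Both margins allow us to round the normal vector to polynomially many digits. Each query therefore yields a certificate or a half-space through $u$ containing $\mathcal B$. Given such half-spaces, the central-cut ellipsoid method encloses $\mathcal B$, in polynomial time, in an ellipsoid of any prescribed volume of polynomial bit length [15, Theorem 3.2.1]. We prescribe a volume smaller than that of a ball of radius $r$. If $\hat u$ exists, a certificate must appear. If none appears, the search *fails*.

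*Step 3: bisection.* If the search succeeds for $\mu=0$, we keep this value and its certificate $u$. Otherwise we bisect $[0,\bar\mu]$, retaining a failure at the left end and a success at the right end. This needs no monotonicity in $\mu$. We obtain a failure at some $\mu'$ and a certificate $u$ at some $\mu$ with $0<\mu-\mu'\le\eta/\Lambda$.

In this case $F_\mu''(u)$ has an eigenvalue below $2\sigma$. Indeed, otherwise $F_{\mu'}''\succeq\sigma I$ on the ball of radius $\varrho$ around $u$, while $\|F_{\mu'}'(u)\|\le2\eta<\sigma\varrho/2$. By (5), the search at $\mu'$ would have succeeded. As in Step 2, we can therefore compute a rational $d\ne0$ with $\langle F_\mu''(u)d,d\rangle\le3\sigma\|d\|^2$.

*Step 4: output.* An approximate evaluation confirms one of
$$F_\mu(u)>F(w)+\delta/4,\qquad F_\mu(u)\le F(w)+\delta/2.$$
In the first case Lemma 3.1(b) applies to $F_\mu$, because $\eta\|w-u\|\le\eta\Lambda\le\delta/8$. This gives (i).

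In the second case, suppose that $\mu=0$. Then (5) applies with $m=\sigma/6$ and gives (ii). If $\mu>0$, Lemma 3.1(a) shows that one of the rays $u\pm td$ leaves the orthant at a point with
$$F(v)\le F_\mu(v)\le F(w)+\delta/2+\eta\Lambda+\tfrac32\sigma\Lambda^2\le F(w)+3\delta/4.$$
Evaluating $F$ to accuracy $\delta/8$ at the exit points, of which there are at most two, gives (i). □

**Theorem 3.1 (Descent to a local minimizer in polynomial time)** *Fix a rational $p\in\,]0,1[$. Given arbitrary rational $K,f,\alpha,u^0$ and $\varepsilon$, one can compute in polynomial time, to accuracy $\varepsilon$, a strict local minimizer $u^*$ of $T$ with $T(u^*)\le T(u^0)+\varepsilon$.*

*Proof* Let $\delta:=\varepsilon/(2N+1)$. The set $\{T\le T(u^0)+1\}$ lies in a cube on which $T$ is Hölder continuous. The side length and the Hölder constant have polynomial bit length. Hence there is a fixed dyadic grid of polynomial bit length such that rounding towards zero changes $T$ on this set by at most $\delta$.

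Round $u^0$ to the grid and apply Proposition 3.1 on its support and orthant. In case (i), round again and repeat. The support shrinks each time, and the fixed grid prevents the bit length from growing. After at most $N$ calls we reach case (ii) or the point $u^*=0$. The total increase of $T$ is at most $(2N+1)\delta$.

Let $J$ be the support of $u^*$. For small $h$,
$$T(u^*+h)\ge T(u^*+h_J)+\sum_{k\notin J}\big(\alpha|h_k|^p-C|h_k|\big).$$
Since the Hessian on $J$ is positive definite, $u^*$ is a strict local minimizer. □

### 3.2 Step-sizes Below the Critical Constant

Rescaling $u$ and $T$ leads to the normalization
$$\|K\|=1,\qquad\alpha=\frac1{2(1-p)}, \tag{6}$$
which we now require of the input. The critical constant is then $1$. By [1, Lemma 5.1], $\lambda_\theta=\theta^{1/(2-p)}$ and $\tau_\theta=(\alpha+\frac12)\lambda_\theta$. Put $a_k:=\|Ke_k\|^2\le1$.

**Lemma 3.2 (Gain from a violated condition)** *Assume (6) and $0<\theta\le1$. If a local minimizer $u$ violates (3) for $s=\theta$ at the index $k$, then replacing $u_k$ by one of $0,1,-1$ lowers $T$ by at least $\frac p4(1-\theta a_k)$.*

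*Proof* Suppose that $0<x:=|u_k|<\lambda_\theta$. The second-order condition gives $x^{2-p}\ge p/2$, and hence $x^p\ge p/2$. By stationarity, replacing $u_k$ by $0$ gains
$$\alpha(1-p)x^p-\tfrac12a_kx^2=\tfrac12x^p(1-a_kx^{2-p})\ge\tfrac p4(1-\theta a_k).$$

Suppose that $u_k=0$. Then
$$|S'(u)_k|>(\alpha+\tfrac12)\,\theta^{-(1-p)/(2-p)}\ge\alpha+\tfrac12+\tfrac12(1-\theta).$$
Replacing $u_k$ by $-\operatorname{sign}S'(u)_k$ gains $|S'(u)_k|-\alpha-\frac12a_k$. This is at least $\frac12(2-\theta-a_k)\ge\frac12(1-\theta a_k)$. □

**Theorem 3.2 (Subcritical fixed points)** *Fix a rational $p\in\,]0,1[$ and assume (6). Let $\theta\in\,]0,1]$ be rational with $\Delta:=1-\theta\max_ka_k>0$. Then the point $u^*$ in Theorem 3.1 can be required to be a $\theta$-fixed point, with running time polynomial in the input length and $T(u^0)/\Delta$. In particular, this applies to every such $K$ when $\theta<1$, with $\Delta\ge1-\theta$.*

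*Proof* Let $\gamma:=p\Delta/4$. A *round* starting at $w$ applies Theorem 3.1 and evaluates $T$ at the $3N$ modifications from Lemma 3.2. If the largest computed gain exceeds $\gamma/2$, it rounds that modification to a fixed grid and passes it to the next round. Otherwise the round is *final*.

As in the preceding proof, a fixed precision of polynomial bit length keeps all errors in $T$ below $\min(\varepsilon,\gamma)/100$ and the approximation error below $\varepsilon$. A non-final round then lowers $T$ by at least $\gamma/4$. By Lemma 3.2, the local minimizer of a final round is a $\theta$-fixed point. Starting from $u^0$, there are at most $1+4T(u^0)/\gamma$ rounds. □

**Corollary 3.1 (Reduction to local search)** *For fixed rational $p\in\,]0,1[$ and under (6), computing a quasi-global minimizer reduces to LocalOpt.*

*Proof* If $a_k=1$, the positive semidefinite matrix $I-K^*K$ has a zero diagonal entry and hence a zero $k$-th row. This coordinate decouples and is solved by $P_1((K^*f)_k)$. For the remaining coordinates and $\theta=1$, the number $\gamma$ above is positive and has polynomial bit length.

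As states, take the grid points of a cube containing $\{T\le T(0)+2\}$. Their value is $-T$, computed to accuracy $\gamma/100$ and converted to a natural number by scaling and shifting. A state whose computed $T$ exceeds $T(0)+1$ is sent to $0$. Any other state is sent to the result of one round, or to itself if that round is final. Every solution of this instance of LocalOpt starts a final round. □

## 4 Step-sizes At and Above the Critical Constant

We return to a general admissible penalty and fix $\alpha$. We say that it has *computable thresholds at $\theta$* if $m$ digits of $\lambda_\theta$ and $\tau_\theta$ can be found in time polynomial in $m$. This holds for $x^p$ when $p$ and $\theta$ are rational.

**Definition 4.1 (Stable vertices)** Let $Q$ be a symmetric $n\times n$ matrix and $c\in\mathbb R^n$. A vertex $x\in\{0,1\}^n$ is *stable* if $(2x_k-1)(Qx+c)_k\ge0$ for all $k$.

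The following statement is proved in the Appendix.

**Proposition 4.1 (Stable vertices for semidefinite matrices)** *Finding a stable vertex is PLS-hard for positive semidefinite integer matrices $Q$ and $c\in(\mathbb Z+\frac12)^n$.*

To transfer this to thresholding, we place every coordinate close to the jump of $P_\theta$.

**Lemma 4.1 (Supports are stable vertices)** *Fix $\theta>0$ and write $\lambda=\lambda_\theta$, $\tau=\tau_\theta$. There is a constant $\kappa>0$ with the following property. Let $Q$ be a symmetric integer matrix, $c\in(\mathbb Z+\frac12)^n$, $H:=1+\|Q\|_\infty+\|c\|_\infty$ and $0<\beta\le\kappa/H^2$. Suppose that*
$$\|B-\beta Q\|_\infty\le\beta/8,\qquad\|b-\tau\mathbf 1-\lambda\beta c\|_\infty\le\lambda\beta/8. \tag{7}$$
*Then the indicator vectors of the supports of the solutions of $u\in P_\theta(Bu+b)$ are exactly the stable vertices.*

*Proof* Write $z:=Bu+b$. If $x$ is a vertex and $\|u-\lambda x\|_\infty\le\lambda/(8H)$, then (7) and $\|B\|_\infty\le\beta H$ imply
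$$\|z-\tau\mathbf 1-\lambda\beta(Qx+c)\|_\infty\le\tfrac38\lambda\beta. \tag{8}$$
Every entry of $Qx+c$ has modulus at least $\frac12$. Thus $z_k-\tau$ is non-zero and has the sign of $(Qx+c)_k$.

Let $u$ be a solution and $x$ the indicator of its support. By (2), $\|u\|_\infty\le\beta H\|u\|_\infty+\|b\|_\infty$. For small $\kappa$ this gives $\|u\|_\infty=O(1)$ and hence $\|z-\tau\mathbf 1\|_\infty=O(\beta H)$, with constants depending only on $P_\theta$. Using (2) again, $\|u-\lambda x\|_\infty=O(\beta H)$, which is at most $\lambda/(8H)$ for small $\kappa$. Now $z_k\ge\tau$ on the support and $z_k\le\tau$ off it, so (8) shows that $x$ is stable.

Conversely, let $x$ be stable. Consider the box of all $u$ with $u_k=0$ if $x_k=0$, and $0\le u_k-\lambda\le\lambda/(8H)$ if $x_k=1$. By (8) and (2), for small $\kappa$ the map $u\mapsto P_\theta(Bu+b)$ is single-valued and continuous on this box and sends it into itself. Brouwer's theorem gives a solution. □

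**Theorem 4.1 (Hardness at the critical constant)** *Let $\phi$ be admissible with computable thresholds at $1$. Finding the support of a quasi-global minimizer is PLS-hard, even when $K$ is symmetric and*
$$\|K\|=1,\qquad\|K-I\|\le2^{-N},\qquad\|f\|_\infty=O(1).$$
*The same holds for finding a point within $\lambda_1/3$ of a quasi-global minimizer in the maximum norm. For $\phi(x)=x^p$ with rational $p\in\,]0,1[$ and under (6), computing a quasi-global minimizer is PLS-complete.*

*Proof* Let $(Q,c)$ be as in Proposition 4.1 and $N:=n+1$. Choose a rational $\beta>0$ of polynomial bit length with $\beta H^2\le\min(\kappa,2^{-N})$. Put $K_1:=I-\frac\beta2Q$. Then
$$B:=I-K_1^2=\beta Q-\tfrac14\beta^2Q^2$$
satisfies (7) with half the tolerance. Compute a rational $b$ that does so too, and set
$$K:=\operatorname{diag}(1,K_1),\qquad f:=(0,K_1^{-1}b).$$
Since $Q\succeq0$, we have $\|K\|=1$. The other two bounds follow from $\|K_1-I\|\le\|K_1-I\|_\infty\le\beta H/2$.

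The quasi-global minimizers are the points $(0,u)$ with $u\in P_1(Bu+b)$. By Lemma 4.1, their supports give stable vertices. Non-zero entries have modulus at least $\lambda_1$, so an approximation within $\lambda_1/3$ reveals the support. The last assertion follows with Corollary 3.1. □

**Remark 4.1** These instances have $T(0)=O(N)$. For $\ell^p$ penalties, Theorem 3.2 therefore solves them in polynomial time at every step-size $\theta\le1-N^{-C}$ with fixed $C$. On the other hand, $P_\theta(\lambda_\theta z)=\lambda_\theta P_1(z)$ under (6). The rescaled $\theta$-fixed points thus solve the inclusion for $P_1$ with data $I-\theta K_1^2$ and $\theta b/\lambda_\theta$. These data satisfy (7) when $1-\theta$ is a small multiple of $\beta$. Hence the polynomial dependence on $1/(1-\theta)$ in Theorem 3.2 cannot be made polylogarithmic unless PLS is solvable in polynomial time.

Above the critical constant, $Q$ need not be semidefinite and fixed points need not exist.

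**Theorem 4.2 (Hardness above the critical constant)** *Fix a rational $\theta>1$ and an admissible penalty with computable thresholds at $\theta$. Deciding whether a $\theta$-fixed point exists is NP-hard for matrices with $\|K\|=1$.*

*Proof* Given positive integers $m_1,\dots,m_n$, it is NP-hard to decide whether $\ell(x):=\sum_im_i(2x_i-1)$ vanishes on $\{0,1\}^n$ (Partition, [16]). Let $M:=1+2\sum_im_i$. Define $Q$ and $c$ as the Hessian and the linear part of
$$M\sum_i(x_i^2-x_i)+(y_1-y_2)\ell(x)-M(y_1^2+y_2^2)-\tfrac12\Big(\sum_ix_i+y_1+y_2\Big).$$
The stability condition for each $x_i$ always holds. For $y_j=1$ it always fails. For $y_1=y_2=0$ it reads $|\ell(x)|\le\frac12$. So a stable vertex exists if and only if $\ell$ has a zero.

Let $\beta$ be a small rational multiple of $H^{-2}$, and let $\nu$ be rational with $|\nu-\theta^{-1/2}|\le\beta^2$. Put $K_1:=\nu(I-\frac\beta2Q)$. Then $\|K_1\|<1$, and $B:=I-\theta K_1^2=\beta Q+O(\beta^2H^2)$ satisfies (7). With a rational $b$ as in (7), set $K:=\operatorname{diag}(1,K_1)$ and $f:=(0,\theta^{-1}K_1^{-1}b)$.

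The first coordinate of a fixed point satisfies $u_0\in P_\theta((1-\theta)u_0)$. Since $P_\theta$ never reverses signs, $u_0=0$. Lemma 4.1 applies to the remaining coordinates. □

## 5 A Penalty That Is Hard at Every Step-size

Assumption 2.1 requires $\phi'$ to be convex, whereas Section 3 used that $\phi''$ is concave. The next example shows that Theorems 3.1 and 3.2 do not extend to all admissible penalties unless CLS is solvable in polynomial time. With $t_+:=\max(t,0)$, let
$$\phi(x):=\tfrac1{10}\sqrt x+\tfrac12\big(1-(1-x)_+^2\big),\qquad\alpha:=1. \tag{9}$$
The derivative $\frac1{20}x^{-1/2}+(1-x)_+$ is strictly convex, and the other parts of Assumption 2.1 are immediate.

We use the following theorem of Fearnley, Goldberg, Hollender and Savani [11]. Given a rational quadratic function $q$ and $\zeta>0$ in binary, it is CLS-hard to find $x\in[0,1]^n$ such that, for all $i$,
$$x_i>0\Rightarrow\partial_iq(x)\le\zeta,\qquad x_i<1\Rightarrow\partial_iq(x)\ge-\zeta. \tag{10}$$

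**Theorem 5.1 (Hardness of descent to a stationary point)** *For the penalty (9), it is CLS-hard to compute, to accuracy $\varepsilon$, a stationary point $u^*$ with $T(u^*)\le T(u^0)+\varepsilon$. This holds even if $u^0=\mathbf 1$, $T(u^0)=O(N)$ and $K^*K$ has condition number at most $4$. In particular, it holds if $u^*$ is required to be an $s$-fixed point, for any $s\in\,]0,1/L]$.*

*Proof* Define $r$ by
$$\phi(|1+t|)=\tfrac35+\tfrac1{20}t-\tfrac{41}{80}t^2+\tfrac12t_+^2+r(t).$$
For $t\ge-1$ we have $10\,r(t)=\sqrt{1+t}-1-t/2+t^2/8$. This formula, together with $\phi\ge0$ for $t<-1$, gives
$$r(t)\ge-t^2/20\ \text{ on }\mathbb R,\qquad|r'(t)|\le t^2\ \text{ for }|t|\le\tfrac12.$$

Let $q(x)=\frac12\langle Qx,x\rangle+\langle c,x\rangle$, and let $H\ge1+\|Q\|+\|c\|$ be rational. Put
$$R:=21n,\qquad\beta:=\min\Big(\frac1{30H},\frac\zeta{5H^2R}\Big),\qquad\delta:=\frac{\beta^2}{R^2},\qquad\varepsilon:=\delta^2.$$
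For $t=(y,y')\in\mathbb R^{2n}$ define, up to an additive constant,
$$S(\mathbf 1+t):=-\tfrac1{20}\sum_kt_k+\tfrac{41}{80}\|t\|^2+\tfrac12\|y+y'+\delta\mathbf 1\|^2+\beta\delta^2q(-y/\delta).$$
Its Hessian $A$ has spectrum in $[0.99,3.06]$. A rational $K$ with $K^*K=A$ is obtained from an $LDL^*$ factorization, by writing each pivot as a sum of polynomially many rational squares using binary expansion. Let $f:=K\bar u$, where $\bar u$ minimizes $S$. Since $\|S'(\mathbf 1)\|^2=O(n)$, we have $T(\mathbf 1)=O(n)$.

The elementary inequality $a_+^2+b_+^2+(a+b)^2\ge\frac13(a^2+b^2)$ yields
$$\begin{aligned}T(\mathbf 1+t)-T(\mathbf 1)&=\tfrac12\|t_+\|^2+\tfrac12\|y+y'\|^2+\delta\sum_kt_k+\beta\delta^2q(-y/\delta)+\sum_kr(t_k)\\&\ge\tfrac1{10}\|t\|^2-2\sqrt n\,\delta\|t\|.\end{aligned}$$
Hence any solution $u^*=\mathbf 1+t$ satisfies $\|t\|\le R\delta\le\frac12$. In particular, it has full support, and $|r'(t_k)|\le\beta^2\delta$.

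Put $x:=-y/\delta$ and $e_i:=-(y_i+y_i')/\delta-1$. Stationarity in $y_i$ and in $y_i'$ gives
$$|(-x_i)_+-e_i-\beta\,\partial_iq(x)|\le\beta^2,\qquad|e_i-(x_i-1-e_i)_+|\le\beta^2.$$
The function $e\mapsto e-(x_i-1-e)_+$ has slope at least $1$ and vanishes at $\frac12(x_i-1)_+$. Therefore
$$\big|\beta\,\partial_iq(x)-(-x_i)_++\tfrac12(x_i-1)_+\big|\le2\beta^2.$$
It follows that $x$ satisfies the implications (10) with $2\beta$ in place of $\zeta$. Since $\|q'(x)\|\le HR$, it also lies within $3\beta HR$ of the cube.

The output determines a point $\tilde x$ within $\delta$ of $x$. Let $\hat x_i$ be $0$ if $\tilde x_i\le\delta$, be $1$ if $\tilde x_i\ge1-\delta$, and be $\tilde x_i$ otherwise. Then $\hat x_i>0$ implies $x_i>0$, and $\hat x_i<1$ implies $x_i<1$. Moreover $\|\hat x-x\|\le4\beta HR$. Thus $\hat x$ satisfies (10), because $2\beta+4\beta H^2R\le\zeta$. □

## 6 Concluding Remarks

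For $\ell^p$ penalties with rational exponent and polynomially bounded normalized initial value, the critical constant of [1] marks a change in complexity. Fixed points can be computed in polynomial time at every fixed fraction of it. The problem is PLS-complete at the constant itself, and existence is NP-hard beyond it. Descent to a local minimizer is polynomial without any bound on the initial value, but under Assumption 2.1 alone even descent to a stationary point can be CLS-hard.

These are worst-case statements, and the hard instances use polynomially many digits. For $\ell^p$ penalties, Theorem 3.2 shows that hardness at the critical step-size requires a very large initial value or a column whose norm is very close to $\|K\|$. We have not determined whether the dependence on $T(u^0)$ in that theorem can be removed. The derivative of the penalty (9) has a kink, which Assumption 2.1 permits. Whether a smooth admissible penalty can replace it is also left open.

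## A Appendix

We prove Proposition 4.1. Three ingredients have precedents. Geometrically decreasing weights are used in [17, 10]. A partial circuit evaluation with a progress counter appears in [18]. The recursion on prefixes follows the downward self-reduction of PLS-complete problems in [19]. The task here is to implement this recursion by a concave function.

### A.1 Elementary Moves

A *formula* is a conjunction of clauses, and a clause is a set of conditions "bit $j$ equals $\nu$", one of which must hold. A *move* consists of a formula, called its guard, and a map $\pi:\{0,1\}^n\to\{0,1\}^n$ whose output bits are constants or copies of input bits.

**Lemma A.1** *LocalOpt reduces to the following problem. We are given a formula $\Gamma$, a string $z^0$ satisfying it, and moves with mutually exclusive guards. If $z$ satisfies $\Gamma$ and the guard of a move $\pi$, then $\pi(z)$ satisfies $\Gamma$ and is lexicographically larger than $z$. Find $z$ satisfying $\Gamma$ and no guard.*

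*Proof* Assume that all gates have at most two inputs. Order the gates of the circuit $x\mapsto V(\sigma(x))$ topologically. The string $z$ consists of four blocks, in this order:

1. the digits of $V(x)$, most significant first;
2. one flag for each gate of $V\circ\sigma$;
3. the string $x$ and the values of all gates of $V$ on $x$;
4. tentative values for the gates of $V\circ\sigma$.

The formula $\Gamma$ states that blocks 1 and 3 are correct, that the flags have the form $1\cdots10\cdots0$, and that every flagged gate has the correct value for its stored inputs. A string $z^0$ is obtained from $x=0$ with all flags cleared.

There is one move for each gate and each assignment of its inputs. It applies when this is the first unflagged gate and its inputs have these values. It stores the correct value and sets the flag.

There is also one move for each digit position. It applies when all flags are set and $V(\sigma(x))$ first differs from $V(x)$ at this position, with the larger digit. It copies the data for $\sigma(x)$ into blocks 1 and 3 and clears the flags.

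These moves have the stated properties. If none applies to a string satisfying $\Gamma$, then $V(\sigma(x))\le V(x)$. □

### A.2 A System of Ranked Rules

Introduce $n$-bit registers $D_0,\dots,D_n$, $U_1,\dots,U_n$ and $Y_1,\dots,Y_n$. Let $[z]_r$ be the integer given by the first $r$ bits of $z$. For $r=1,\dots,n$, consider the following rules.

| Rank | Guard | Assignment |
|---|---|---|
| $0$ | none | $D_0:=z^0$ |
| $3r-2$ | $\Gamma(U_r)$ and $[U_r]_r>[D_{r-1}]_r$ | $D_r:=U_r$ |
| $3r-1$ | none | $D_r:=D_{r-1}$ |
| $3r$ | $\Gamma(Y_r)$ and $[Y_r]_r>[D_r]_r$ | $U_r:=Y_r$, and $Y_{r-1}:=Y_r$ if $r>1$ |
| $3n+1$ | the guard of a move $\pi$ holds at $D_n$ | $Y_n:=\pi(D_n)$ |

We split each rule containing a comparison into $r$ rules, according to the first differing bit. Then every guard is a formula of polynomial size, and guards of equal rank are mutually exclusive.

A rule *writes* the registers on its left-hand sides and *reads* the other registers that it mentions. The *source* of a written bit is the bit or constant assigned to it. The ranks of the rules that read or write a given bit differ by at most $4$.

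A rule is *active* if its guard holds, and a rank is active if one of its rules is. An assignment of all registers is *consistent* if the following holds for every bit: among the active rules that read or write it, if the one of smallest rank writes it, then the bit equals its source.

**Lemma A.2** *In a consistent assignment, $D_n$ solves the problem of Lemma A.1.*

*Proof* We have $D_0=z^0$. Further, $D_r=U_r$ if rank $3r-2$ is active, and $D_r=D_{r-1}$ otherwise. Hence every $D_r$ satisfies $\Gamma$.

Suppose that a move $\pi$ applies at $D_n$. If rank $3n$ were inactive, consistency would give $Y_n=\pi(D_n)$, which makes that rank active. So it is active.

Assume now that rank $3r$ is active. If rank $3r-2$ were inactive, we would have $U_r=Y_r$ and $D_r=D_{r-1}$, which makes it active. So it is active, and
$$[Y_r]_r>[D_r]_r=[U_r]_r>[D_{r-1}]_r. \tag{11}$$
For $r>1$, these two strict inequalities imply $[Y_r]_{r-1}>[D_{r-1}]_{r-1}$. If rank $3r-3$ were inactive, we would have $Y_{r-1}=Y_r$, which makes it active. So rank $3(r-1)$ is active as well.

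By induction, (11) holds for $r=1$. This is impossible for single bits. □

### A.3 Proof of Proposition 4.1

Let $b$ be the vector of all register bits and $R$ the number of rules. Put
$$\gamma:=\frac1{8n},\qquad\omega:=\frac8\gamma,\qquad\eta:=\frac{\gamma}{28R\omega^4}.$$

*Step 1: a convex problem for each rule.* Consider a rule that reads the bits in $I$ and writes those in $O$, so that $|O|\le2n$. Its auxiliary vector $\xi\in[0,1]^d$ consists of a variable $t$, variables $X_j^0,X_j^1$ for $j\in I$, and a variable $s_C$ for each clause $C$ of the guard. Let $j(k)$ be the source of $k\in O$. If this source is the constant $\nu$, read $X_{j(k)}^\nu$ as $t$ and $X_{j(k)}^{1-\nu}$ as $0$.

Let $e(\xi)$ be the vector of the residuals
$$X_j^0+X_j^1-t\quad(j\in I),\qquad\sum_{(j,\nu)\in C}X_j^\nu-t-|C|s_C\quad(C\text{ a clause}).$$
Define
$$h(\xi,b):=\frac{\|e(\xi)\|^2}{\eta^2}-\frac t2+\sum_{j\in I}\big(X_j^1(1-b_j)+X_j^0b_j\big)+\gamma\sum_{k\in O}\big(X_{j(k)}^1(1-b_k)+X_{j(k)}^0b_k\big).$$
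This function is convex in $\xi$.

Let $b$ be binary, and let $\xi$ minimize $h(\cdot,b)$ over $[0,1]^d$ up to an error $\eta$. We claim that $\partial h/\partial b_k$ is within $6\eta$ of
$$\begin{cases}0&\text{if the rule is inactive,}\\1-2b_k&\text{if it is active and reads }k,\\\gamma(1-2\nu)&\text{if it is active and writes }k\text{ with source value }\nu.\end{cases} \tag{12}$$

Since $h(0,b)=0$, we have $h(\xi,b)\le\eta$, and so $\|e(\xi)\|\le\eta$. Put $m:=\sum_{j\in I}X_j^{1-b_j}$. Then $X_j^{b_j}\ge t-\eta-m$.

If the rule is inactive, a violated clause gives $m\ge t-\eta$. Thus $\eta\ge h\ge t/2-\eta$. Hence $t\le4\eta$ and all $X_j^\nu\le5\eta$.

If the rule is active, let $k_0$ be the number of written bits that differ from their sources, so that $\gamma k_0\le\frac14$. The choice $t=1$, $X_j^{b_j}=1$, $X_j^{1-b_j}=0$, with suitable $s_C$, has zero residual and value $-\frac12+\gamma k_0$. Therefore
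$$m-\tfrac t2+\gamma k_0(t-\eta-m)\le-\tfrac12+\gamma k_0+\eta.$$
This implies $3m+(1-t)\le5\eta$, and hence $1-6\eta\le X_j^{b_j}-X_j^{1-b_j}\le1$. Constant sources are covered by the bounds on $t$. This proves the claim.

*Step 2: a concave function.* For each rule put
$$\tilde h(\xi,b):=h(\xi,b)+\eta\sum_{k\in I\cup O}b_k(1-b_k)-\Omega\|\xi\|^2.$$
The function $h$ has no terms quadratic in $b$, and its coefficients are polynomially bounded. By Young's inequality, a polynomially bounded integer $\Omega$ makes every $\tilde h$ concave.

Choose a polynomially bounded integer $M$ with $M\ge\Omega d/\eta$ for all rules. Substitute $\xi_i=\frac1M\sum_{l=1}^My_{il}$, with separate variables $y_{il}$ for each rule, and define
$$E(y,b):=\sum_{\text{rules}}\omega^{-\text{rank}}\Big(\tilde h(\xi,b)+\frac\Omega{M^2}\sum_{i,l}(2l-1)y_{il}\Big).$$
This is a concave quadratic function of polynomially many variables, and its coefficients have polynomial bit length. Write $-E'(x)=Qx+c$ with $x=(y,b)$, so that $Q\succeq0$. At a stable vertex, a partial derivative of $E$ is non-positive if its variable is $1$ and non-negative if its variable is $0$.

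*Step 3: stable vertices are consistent.* Let $(y,b)$ be stable. The derivative of $E$ in $y_{il}$ is a positive multiple of
$$\partial_{\xi_i}h-2\Omega\xi_i+\Omega(2l-1)/M.$$
If $\xi_i>0$, then $y_{il}=1$ for some $l\ge M\xi_i$, which gives $\partial_{\xi_i}h\le\Omega/M$. If $\xi_i<1$, then $y_{il}=0$ for some $l\le M\xi_i+1$, which gives $\partial_{\xi_i}h\ge-\Omega/M$. By convexity, $\xi$ minimizes $h(\cdot,b)$ up to the error $d\Omega/M\le\eta$. So, for every rule involving a bit $k$, the derivative $\partial\tilde h/\partial b_k$ is within $7\eta$ of (12).

Suppose that the active rule of smallest rank involving $k$ writes it, with source value $\nu$. Let $W$ be the weight of this rule. Its term (12) contributes $\gamma W(1-2\nu)$ to $\partial E/\partial b_k$. There is at most one active rule per rank, so the other terms (12) contribute at most $W/(\omega-1)\le\gamma W/4$ in modulus. Every rule involving $k$ has weight at most $\omega^4W$, so the errors contribute at most $7\eta R\omega^4W=\gamma W/4$.

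Thus $\partial E/\partial b_k$ is non-zero and has the sign of $1-2\nu$. Stability forces $b_k=\nu$. Hence $b$ is consistent, and Lemmas A.2 and A.1 give a solution of LocalOpt.

Finally, multiply $Q$ and $c$ by a common denominator and add $\frac12$ to every entry of $c$. Each stable vertex for the new data is stable for the old data. This gives the form required in Proposition 4.1. □
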